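# Constant-Factor AoII Sampling of CTMC Sources over Fast Channels with a Fixed Set of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which information a sensor needs in order to nearly minimize the age of incorrect information (AoII) of a finite irreducible continuous-time Markov chain (CTMC). The optimum policy has one threshold for each pair of estimate and source state, and its known relaxations discard the source state. We show that on a fast channel one can discard the estimate instead. A *landmark policy* fixes a set of states and, when out-of-sync, transmits exactly when the source is in that set. With instantaneous delivery, every source has a landmark policy whose mean AoII plus sampling cost is at most 24 times the optimum. Given $1+\varepsilon$ times a sampling budget, $0<\varepsilon\le1$, some landmark policy is within a factor $O(\varepsilon^{-2})$ of the minimum mean AoII under that budget, and the exponent is best possible. Both upper bounds extend to exponential delays of rate $\mu$ at a loss proportional to $1+\sigma_{\max}/\mu$, where $\sigma_{\max}$ is the largest holding rate. In contrast, for mean AoII plus sampling cost with instantaneous delivery, thresholds that depend only on the estimate have worst-case ratio $\Theta(N)$ on sources with at most $N$ states. A single threshold has unbounded ratio already on three states.

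## 1. Introduction

We consider a sensor that observes an irreducible CTMC $X(t)$ on $\mathcal N=\{1,\dots,N\}$ and pushes samples to a monitor. The estimate $\hat X(t)$ is the last value received. Transmission times are exponential with rate $\mu$, and a packet is preempted when the source changes state. The objective is the mean AoII [2], under either a sampling budget or a price per sample.

Cosandal, Akar and Ulukus [1] identify the optimum for this system as the *estimation- and state-aware transmission* (ESAT) policy. It transmits when the AoII exceeds a threshold $\tau_{ji}$ indexed by the estimate $j$ and the state $i$. To avoid searching over $N(N-1)$ thresholds, they also propose the *estimation-aware transmission* (EAT) policy, $\tau_{ji}=\tau_j$, and the *single-threshold* (ST) policy, $\tau_{ji}=\tau$. Both remove the index $i$.

This paper asks which of the two indices matters. We examine the remaining relaxation $\tau_{ji}=\tau_i$ in its crudest form, where each $\tau_i$ is $0$ or $\infty$. The states with threshold $0$ are called *landmarks*. Such a policy is described by $N$ bits and needs no timer. Apart from staying silent when in-sync, it ignores the estimate.

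The difficulty is that an unrestricted policy can hold different estimates on different visits to the same part of the state space. If all these estimates were made landmarks, the sensor would alternate between them and waste its budget. We resolve this with a distance defined by optimal stopping. Any two states that are cheap to hold turn out to be either very close or very far in this distance, so these states form well-separated classes. We keep the best state of each class and cover the rest of the chain with the roots of a random forest.

Let $\kappa=1+\sigma_{\max}/\mu$, so that $\kappa\le2$ when the channel is at least as fast as the source. Our contributions are the following.

- For every source, some landmark policy is within a factor $144\kappa$ of the optimum of the priced problem, and within a factor $24$ for instantaneous delivery. Neither $N$ nor any mixing or reversibility condition enters.
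- For every budget $b$ and $\varepsilon\in(0,1]$, some landmark policy samples at rate at most $(1+\varepsilon)\kappa b$ and is within a factor $8000\kappa/\varepsilon^2$ of the minimum mean AoII under $b$. A factor $1/\varepsilon^2$ is necessary even for instantaneous delivery.
- For the priced problem with instantaneous delivery, the worst-case ratio of EAT is $\Theta(N)$. The upper bound is also achieved by a random threshold that requires no knowledge of the source.
- For the priced problem and every $\mu$, the ratio of ST is unbounded over reversible three-state sources.

Section 2 reviews related work, Section 3 develops two Markov chain tools, and Section 4 gives the model. Section 5 analyzes landmark policies and Section 6 analyzes EAT and ST. Section 7 contains examples and Section 8 concludes.

## 2. Related Work

AoII was introduced in [2], where a single threshold is optimum for a symmetric source. General CTMC sources are treated in [3] and [1]. In [1], EAT and ST are optimum for binary and symmetric sources, respectively, and are otherwise evaluated numerically. On the ternary source tested there, EAT and ESAT nearly coincide when the delay is small. Estimate-dependent thresholds are carried over to discrete time in [4] and [5]. The latter motivates them by their closeness to the optimum in most cases. Reference [6] compares full and single-threshold policies numerically under hybrid ARQ. We know of no earlier worst-case bound for these relaxations on general sources. Our results show that a small delay does not in general make EAT nearly optimum.

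Transmission probabilities that depend only on the source state are studied in [7] and [8], with emphasis on binary sources. To our knowledge, no guarantee uniform over general sources was known for such rules.

Several of our tools come from other fields. Representing a process by the last landmark it visited is the idea of milestoning [9], and [10] selects milestones by a metastability index. The random set of Section 3.3 is the root set of the random forest of Avena and Gaudillière [11]. Its hitting times and its use in reducing a chain are studied in [11] and [12], and Lemma 1 adapts those calculations to a particular choice of weights. Keeping the cheapest representative of each cluster is familiar from facility location [13]. The random threshold of Section 6.1 is in the spirit of memoryless online algorithms [14]. Comparing a simple rule with the best causal policy on every Markov chain is the viewpoint of Markov paging [15].

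## 3. Preliminaries

### 3.1 Notation

The source has $N\ge2$ states, generator $\mathbf Q=\{q_{ij}\}$, holding rates $\sigma_i=-q_{ii}$ and stationary law $\pi$. Let $\mathbf L=-\mathbf Q$. Let $\mathbf L^{(-S)}$ be $\mathbf L$ without the rows and columns in $S$, and put $\Delta(S)=\det\mathbf L^{(-S)}$. Thus $\Delta(\emptyset)=0$, $\Delta(\mathcal N)=1$, and $\Delta(S)>0$ for $S\neq\emptyset$.

We write $T_S=\inf\{t\ge0:X(t)\in S\}$, with $T_\emptyset=\infty$. A *gap* of $k$ runs from a departure from $k$ to the next return. The *rate* of a quantity is its long-run expected total per unit time. The variable $\xi\sim\mathrm{Exp}(1)$ is independent of $X$.

For $S\ne\emptyset$, let $A_S=\mathbb E_\pi[T_S]$, and let $R_S$ be the rate at which the last visited element of $S$ changes. Put $R_\emptyset=0$. Then $R_S=\sum_{i\in S}r_i(S)$, where $r_i(S)$ is the rate of gaps of $i$ that meet $S\setminus i$, and

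$$r_i(S)=\pi_i\,\frac{\Delta(S\setminus i)}{\Delta(S)}.\tag{1}$$

Indeed, if a gap meets $S\setminus i$ with probability $\beta>0$, then $r_i(S)=\pi_i\sigma_i\beta$. Starting from $i$, the mean time spent at $i$ before $T_{S\setminus i}$ is $1/(\sigma_i\beta)$, and Cramer's rule gives it as $\Delta(S)/\Delta(S\setminus i)$. For $S=\{i\}$ both sides of (1) vanish.

### 3.2 A Stopping Distance

Fix $\theta\in(0,1/12]$ and put $\gamma=\theta/2$. An observer waits for $X$ to reach $k$, pays $\theta$ per unit time, and may *give up* for a fee of $1$. The least expected cost from $x$ is

$$v(x,k)=\min_{\zeta\le T_k}\mathbb E_x\big[\theta\zeta+\mathbf 1\{\zeta<T_k\}\big]\in[0,1],$$

where $\zeta$ ranges over stopping times.

We use three standard facts about optimal stopping of finite chains [16]. It is optimum to give up on first entering $\{x:v(x,k)=1\}$. Enlarging the filtration does not help as long as $X$ remains Markov. Finally, $v(\cdot,k)$ is the largest vector $f\le1$ with $f_k=0$ and $(\mathbf Lf)_x\le\theta$ for $x\neq k$, so it solves a linear program.

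Running two rules in succession gives $v(x,k)\le v(x,j)+v(j,k)$.

### 3.3 Completing a Set with Random Roots

For a possibly empty set $K\subseteq\mathcal N$, put

$$h(x)=\mathbb P_x(T_K>\xi),\qquad p_K=\sum_x\pi_xh(x).$$

A small $p_K$ does not imply a small $A_K$, because $T_K$ may occasionally be very large. The next lemma repairs this by adding states.

**Lemma 1.** *For every $K$ and $w\in(0,1/2]$ there is a nonempty $S\supseteq K$ with*

$$\frac{(R_S-R_K)^+}{2w}+wA_S\le2p_K .$$

**Proof.** The case $K=\mathcal N$ is trivial. Otherwise let $w_i=wh(i)$ and $\mathbf W=\mathrm{diag}(w_i)$. Expanding in the diagonal entries gives

$$Z:=\det(\mathbf L+\mathbf W)^{(-K)}=\sum_{S\supseteq K}\Delta(S)\prod_{i\in S\setminus K}w_i .\tag{2}$$

Draw $S$ with probability proportional to its term in (2). It is nonempty because $\Delta(\emptyset)=0$. We show that the inequality holds in expectation.

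For $i\notin K$, (1) gives $\mathbb E[r_i(S);\,i\in S]=\pi_iw_i\,\mathbb P(i\notin S)\le\pi_iw_i$. A change of the last visited element of $S$ either moves between two elements of $K$, and is then counted in $R_K$, or enters or leaves an element of $S\setminus K$. Entries to $i$ and exits from $i$ have the same rate. Hence

$$\mathbb E[(R_S-R_K)^+]\le2\sum_i\pi_iw_i=2wp_K.$$

Let $\mathbf G$ be the inverse of $(\mathbf L+\mathbf W)^{(-K)}$. It is the Green matrix of a killed chain, so it is nonnegative. Identity (2) is polynomial in the entries of $\mathbf L$. For $x,y\notin K$, differentiating it in the $(y,x)$ entry gives

$$Z\,G_{xy}=\sum_{S\supseteq K,\ x,y\notin S}\big(\operatorname{adj}\mathbf L^{(-S)}\big)_{xy}\prod_{i\in S\setminus K}w_i .$$

For $S\neq\emptyset$, the adjugate entry is $\Delta(S)$ times the mean time spent at $y$ before $T_S$, starting from $x$. For $S=\emptyset$ it is nonnegative, being a limit of entries of $\operatorname{adj}(\mathbf L+t\mathbf I)$ as $t\downarrow0$. Summing over $y$, we get $\mathbb E\big[\mathbb E_x[T_S]\big]\le(\mathbf G\mathbf 1)_x$.

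The function $h$ vanishes on $K$ and satisfies $\mathbf Lh=1-h$ outside $K$. Outside $K$ we therefore have $(\mathbf L+\mathbf W)h=1-h+wh^2\ge w$, since $0\le h\le1$ and $w\le1/2$. It follows that $\mathbf G\mathbf 1\le h/w$, so $\mathbb E[A_S]\le p_K/w$. ∎

## 4. System Model

We use the model of [1]. Service times $E\sim\mathrm{Exp}(\mu)$ are independent, feedback is instantaneous, and a packet is preempted when $X$ jumps. We include instantaneous delivery as $\mu=\infty$, in which case $\kappa=1$. A delivered value is always current, so $\mathrm{AoII}(t)$ is the time since $X$ was last in the state $\hat X(t)$.

A policy $\phi$ is any causal, possibly randomized, transmission rule. We write $\mathrm{MAoII}^\phi$ for its mean AoII, $R^\phi$ for its rate of transmission attempts, and $D^\phi\le R^\phi$ for its rate of deliveries that change the estimate. These are upper limits of expected time averages, taken from the worst in-sync initial state. For $b,\lambda>0$, the budgeted and priced problems are

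$$\mathrm{MAoII}^*(b)=\inf_{\phi:\,R^\phi\le b}\mathrm{MAoII}^\phi,\qquad J^*=\inf_\phi J^\phi,\quad J^\phi=\mathrm{MAoII}^\phi+\lambda R^\phi .$$

The infima are over all policies, so our theorems do not rely on the optimality of ESAT. Thresholds may take any value in $[0,\infty]$.

As in [1], a *cycle-$k$* is an in-sync period at $k$ together with the following out-of-sync period. An out-of-sync period of length $T$ has area $T^2/2$, which is also the integral of its remaining length. Thus MAoII equals the average time remaining until synchronization. Every out-of-sync period lies inside a gap, so a cycle cut by the time horizon has bounded expected cost and can be ignored in rates.

**Definition 1.** For nonempty $S\subseteq\mathcal N$, the *landmark policy* $S$ transmits exactly when $X(t)\in S$ and $X(t)\neq\hat X(t)$.

For $\mu=\infty$ its estimate is the last visited landmark. Its mean AoII is then $A_S$ and its sampling rate is $R_S$.

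## 5. Landmark Transmission Policy

We first bound every policy from below by a quantity that depends on the source alone. We then construct a set that nearly meets this bound.

### 5.1 An Index and a Lower Bound

For the analysis only, place *marks* at time $0$ and at the points of an independent unit-rate Poisson process. A state is *fresh* at time $t$ if $X$ has occupied it at some time since the last mark.

Consider a gap of $k$ of length $T$, with time measured from its start, and let $\xi$ be the time of the next mark. A rule that stops at $\zeta\le T$ is charged

$$C=\mathbf 1\{\zeta<T\}+\theta(\zeta-\xi)^+ .\tag{3}$$

The *reference rule* waits for the mark and then follows the optimum rule for $v(\cdot,k)$. Its expected charge is $z_k=\mathbb E[v(X(\xi),k);\,\xi<T]$. During a sojourn at $k$ and the following gap, $k$ is fresh for a mean time $m_k=1/\sigma_k+\mathbb E[\min(T,\xi)]$. Define the *index*

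$$g_k=\mathbb E_k\big[v(X(\xi),k)\big]=\sum_x\big[(\mathbf I+\mathbf L)^{-1}\big]_{kx}\,v(x,k).$$

**Lemma 2.** *(a) $z_k=g_km_k$, and every rule has expected charge at least $z_k$. (b) Suppose that $X=j$ at a stopping time inside the gap and the reference rule has not given up. Then the expected charge still to come is at least $v(j,k)-\theta$.*

**Proof.** Conditioning on the first sojourn and gap gives

$$g_k=\frac{\sigma_k}{\sigma_k+1}\big(z_k+\mathbb P(T<\xi)\,g_k\big).$$

Since $\mathbb P(\xi<T)=\mathbb E[\min(T,\xi)]$, this says $z_k=g_km_k$. On $\{\xi<T\}$, any rule has either already paid $1$ or faces the stopping problem from $X(\xi)$. In both cases its conditional expected charge is at least $v(X(\xi),k)$.

For (b), the remaining charge is the cost in the stopping problem from $j$, less at most $\theta$ times the wait for the next mark. That wait has mean $1$. ∎

Let $\chi(t)$ be the minimum of $\gamma$ and the indices of all states fresh at time $t$. Let $\bar\chi$ be its time average.

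**Lemma 3.** *Every policy on every channel satisfies $\bar\chi\le D^\phi+\frac{3\theta}{2}\mathrm{MAoII}^\phi$.*

**Proof.** The out-of-sync part of a cycle-$k$ is an initial segment $[0,\zeta]$ of a gap of $k$, and $\zeta<T$ exactly when it ends in a delivery. So (3) charges $1$ for a delivery and $\theta$ per unit of time in which the estimate is not fresh. The estimate is fresh for a mean time at most $m_k$ in the cycle, and the expected charge is at least $g_km_k$ by Lemma 2(a).

Let $f$ be the upper limit of the fraction of time in which the estimate is not fresh. Summing over cycles, the time average of $g_{\hat X(t)}\mathbf 1\{\hat X(t)\text{ fresh}\}$ is at most $D^\phi+\theta f$. Since $\chi\le g_{\hat X}$ when the estimate is fresh and $\chi\le\gamma$ always, $\bar\chi\le D^\phi+(\theta+\gamma)f$.

The marks are independent of the system. The estimate therefore fails to be fresh at $t$ with probability $\mathbb E[1-e^{-\mathrm{AoII}(t)}]\le\mathbb E[\mathrm{AoII}(t)]$, which gives $f\le\mathrm{MAoII}^\phi$. ∎

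### 5.2 Selection of the Cores

**Definition 2.** A state $k$ is *sticky* if $g_k\le\gamma$.

**Lemma 4.** *If $j\neq k$ are sticky and $v(k,j)\le1-\theta$, then $v(k,j)\le3\theta$ and $v(j,k)\le3\theta$.*

**Proof.** Put $x=v(k,j)$ and $y=v(j,k)$. Start at $k$, let $s\le T_j$ be the optimum rule for $v(k,j)$, and put $u=\theta\,\mathbb E[s]\in[0,x]$. Then $\mathbb P(s=T_j)=1-x+u$.

Apply the reference rule to each gap of $k$ that begins in $[0,s]$, and let $n$ be the expected number of these gaps. The expected total charge is $nz_k=g_k\,nm_k$.

The mean time spent at $k$ during $[0,s]$ is $n/\sigma_k$. Hence $nm_k$ is the mean of this time plus the fresh parts of the gaps. These intervals are disjoint and end by the first mark after $s$. Thus $nm_k\le\mathbb E[s]+1$.

On $\{s=T_j\}$, the gap containing $T_j$ has either already been charged $1$ or, by Lemma 2(b), has conditional expected charge at least $y-\theta$. Therefore

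$$(1-x+u)(y-\theta)\le\gamma(\mathbb E[s]+1)=\frac{u+\theta}{2}.$$

Since $\theta\le1-x$, the ratio $(u+\theta)/(u+1-x)$ is nondecreasing in $u$. Taking $u=x$ gives $y\le\theta+(x+\theta)/2$. In particular $y\le\theta+\frac12\le1-\theta$. We may thus exchange $j$ and $k$ to get $x\le\theta+(y+\theta)/2$. The two inequalities give $\max(x,y)\le3\theta$. ∎

Since $6\theta\le1-\theta$, Lemma 4 and the triangle inequality show that $v(j,k)\le3\theta$ is an equivalence relation on sticky states. States in different classes are at distance more than $1-\theta$ in both directions. From each class choose one state of least index, called its *core*. Let $K$ be the set of cores, which may be empty.

**Lemma 5.** $(1-5\theta)R_K+\gamma\,p_K\le\bar\chi$.

The proof is in Appendix A.

### 5.3 Performance Guarantee

The next lemma, proved in Appendix B, accounts for the channel.

**Lemma 6.** *Let $\mu<\infty$. (a) The landmark policy $S$ has sampling rate at most $\kappa R_S$ and mean AoII at most $4\kappa A_S+2R_S/\mu^2$. (b) Every policy has $D^\phi\le\kappa\mu^2\,\mathrm{MAoII}^\phi$.*

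Part (a) holds trivially for $\mu=\infty$. We can now state the main result.

**Theorem 1.** *Let $X$ be any finite irreducible CTMC, let $\mu\in(0,\infty]$, and let $\kappa=1+\sigma_{\max}/\mu$.*

*(a) For every $b>0$ and $\varepsilon\in(0,1]$, some landmark policy satisfies*

$$R\le(1+\varepsilon)\kappa b,\qquad \mathrm{MAoII}\le\frac{8000\,\kappa}{\varepsilon^2}\,\mathrm{MAoII}^*(b).$$

*(b) For every $\lambda>0$, some landmark policy satisfies $J\le144\kappa J^*$. If $\mu=\infty$, some landmark policy satisfies $J\le24J^*$.*

**Proof.** By Lemmas 3 and 5, for any unit of time, any $\theta\le1/12$ and any policy $\phi$,

$$(1-5\theta)R_K+\frac\theta2\,p_K\le D^\phi+\frac{3\theta}2\,\mathrm{MAoII}^\phi .\tag{4}$$

Multiplying the unit of time by $c$ divides ages by $c$, multiplies rates by $c$, and divides $\lambda$ by $c^2$. The claims are invariant under this change.

(a) Take $A>\mathrm{MAoII}^*(b)$ and put $D=\min(b,\kappa\mu^2A)$. By Lemma 6(b), some policy has $\mathrm{MAoII}^\phi\le A$ and $D^\phi\le D$. Choose the unit so that $A=10D/3$, and set

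$$\theta=\frac{\varepsilon}{5(2+\varepsilon)},\qquad w=\frac{\theta}{8(1-5\theta)}.$$

The right side of (4) is then at most $(1+5\theta)D$. The set $S$ of Lemma 1 satisfies

$$R_S\le R_K+4wp_K\le\frac{1+5\theta}{1-5\theta}\,D=(1+\varepsilon)D,$$

$$A_S\le\frac{2p_K}{w}\le\frac{32(1-25\theta^2)}{\theta^2}\,D=\frac{960(1+\varepsilon)}{\varepsilon^2}\,A .$$

By Lemma 6(a), its sampling rate is at most $(1+\varepsilon)\kappa b$. Its mean AoII is at most $7680\kappa A/\varepsilon^2+4\kappa A\le8000\kappa A/\varepsilon^2$. There are finitely many sets $S$, so we may let $A\downarrow\mathrm{MAoII}^*(b)$.

(b) Given a price $\lambda'>0$, choose the unit so that $\lambda'=8$, and take $\theta=1/12$ and $w=1/4$. Then (4) reads $14R_K+p_K\le3(\mathrm{MAoII}^\phi+8D^\phi)$, and Lemma 1 gives $A_S+8R_S\le8(R_K+p_K)$. Hence, for all $\phi$,

$$A_S+\lambda'R_S\le24\big(\mathrm{MAoII}^\phi+\lambda'D^\phi\big).$$

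For $\mu=\infty$ take $\lambda'=\lambda$. Otherwise take $\lambda'=\lambda/4+1/(2\kappa\mu^2)$. Lemma 6 then gives

$$J\le4\kappa(A_S+\lambda'R_S)\le96\kappa\Big(\tfrac32\,\mathrm{MAoII}^\phi+\tfrac\lambda4R^\phi\Big)\le144\kappa J^\phi .\qquad∎$$

**Remark 1.** The construction in (b) needs no policy iteration. The cores are obtained from $N$ linear programs and one matrix inversion. The random set of Lemma 1 can be drawn one state at a time, because by (2) each conditional probability is computed from two determinants. Its expected cost satisfies the bounds in (b).

## 6. Transmission Policies That Ignore the State

We now show that neither relaxation in [1] has a guarantee independent of the source.

### 6.1 Estimation-Aware Transmission (EAT) Policy

An EAT policy chooses when to sample, but it cannot wait for a particular state. This is costly when the best estimate is a state that the source visits often but only briefly.

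The *Rayleigh policy* draws, for each out-of-sync period, an independent threshold $\tau$ with $\mathbb P(\tau>t)=e^{-t^2/(2\lambda)}$. It does not depend on $\mathbf Q$.

**Theorem 2.** *(a) Let $\mu=\infty$. For every $N$-state source and every $\lambda>0$, the Rayleigh policy has $J\le3200NJ^*$, and so does some deterministic EAT policy.*

*(b) For every integer $n\ge16$ there are a reversible source with $N=4n+2$ states and a price $\lambda$ such that, for all $\mu\in[\sigma_{\max},\infty]$, every EAT policy has $J\ge\frac n{99}J^*$.*

Part (a) is proved in Appendix C by comparison with the landmark policy of Theorem 1. Part (b) is proved in Appendix D.

### 6.2 Single-Threshold (ST) Policy

With a large threshold, ST tends to hold the state whose gaps have the lightest tail. This need not be a state with a small mean AoII.

**Theorem 3.** *For $M>0$, consider the three-state source whose nonzero transition rates are $q_{12}=2$, $q_{21}=M$ and $q_{23}=q_{32}=1$. For every $\mu\in(0,\infty]$ and all sufficiently large $\lambda$, every ST policy has $J\ge\frac M8J^*$.*

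**Proof.** The chain is reversible, with $\pi\propto(M,2,2)$. We have $\mathbb E_2[T_1]=2/M$ and $\mathbb E_3[T_1]=1+2/M$, which gives $A_{\{1\}}=2/M$. Similarly, $A_{\{2\}}=1/2$. The landmark policy $\{1\}$ makes at most one delivery, so $J^*\le2/M$. It remains to show that ST has $J\ge1/4$ for large $\lambda$.

By memorylessness, ST with a finite threshold $\tau$ delivers the state at time $\tau+E$ of a gap, if the gap lasts that long. A cycle-2 therefore changes the estimate with probability at most $e^{-\tau}$.

The matrices $\mathbf L^{(-1)}-\mathbf I$ and $\mathbf L^{(-3)}-\mathbf I$ have determinants $-1$ and $-M$. So the smallest eigenvalues of $\mathbf L^{(-1)}$ and $\mathbf L^{(-3)}$ are at most some $a<1$. Both matrices are irreducible and symmetrizable, and the gaps of 1 and 3 begin in state 2. By the spectral and Perron–Frobenius theorems, a cycle-1 or cycle-3 delivers state 2 with probability at least $ce^{-a\tau}$, where $c>0$ does not depend on $\tau$.

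The stationary law $\nu$ of the cycle type thus satisfies $\nu_2e^{-\tau}\ge(1-\nu_2)\,ce^{-a\tau}$, so $\nu_2\to1$ as $\tau\to\infty$. The mean length and area of each cycle converge to their finite values without transmissions. Hence $\mathrm{MAoII}\to A_{\{2\}}=1/2$. For $\tau=\infty$, starting in state 2 also gives $1/2$.

Consequently $\mathrm{MAoII}\ge1/4$ for all $\tau$ above some $\tau_0$. On $[0,\tau_0]$, the delivery probability per cycle is bounded away from zero and the mean cycle length is bounded. There $\lambda R\ge1/4$ for large $\lambda$. ∎

## 7. Examples

Both examples use instantaneous delivery.

### 7.1 Binary Source

This example shows that the exponent in Theorem 1(a) is best possible. Let $q_{12}=q_{21}=1$. The threshold $\tau=\ln(1+\varepsilon)$ gives cycles of mean length $2-e^{-\tau}$, with $e^{-\tau}$ transmissions on average and area at most $\tau^2/2$. Its sampling rate is $b=1/(1+2\varepsilon)$, so $\mathrm{MAoII}^*(b)\le\varepsilon^2/2$.

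The set $\{1,2\}$ has rate $1>(1+\varepsilon)b$, and each singleton has mean AoII $1/2$. Every landmark policy within the enlarged budget therefore loses a factor of at least $1/\varepsilon^2$.

### 7.2 Symmetric Source

Let $q_{ij}=1/(N-1)$ for $i\neq j$. A set of $s$ landmarks has

$$R_S=\frac{s-1}{N-1},\qquad A_S=\frac{(N-s)(N-1)}{Ns}.$$

If $N\to\infty$ with $s/N\to b\in(0,1)$, the rate tends to $b$ and the mean AoII to $(1-b)/b$.

By [1], ST is optimum for this source. In the same limit it has rate $b$ at $\tau=(1-b)/b$, with mean AoII $(1-b)^2/(2b)$. The ratio is $2/(1-b)$, which is close to 2 for small budgets. The loss on a given source can thus be far below the constants of Theorem 1, which we have not optimized.

## 8. Conclusions

We compared the two indices of the AoII-optimum thresholds. For the priced problem with instantaneous delivery, dropping the estimate costs at most a factor 24, even if the timer is dropped too. Dropping the state costs $\Theta(N)$ in the worst case, and dropping both costs an unbounded factor. Under a budget enlarged by $1+\varepsilon$, the worst-case loss of landmark policies is $\Theta(\varepsilon^{-2})$.

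With delay, the landmark guarantees remain independent of $N$ but weaken in proportion to $\kappa$. We do not know whether general state-dependent thresholds can avoid this loss on slow channels. The best constant in Theorem 1(b) is also open.

## Appendices

### A. Proof of Lemma 5

If $K=\emptyset$, then $p_K=1$ and $\chi\equiv\gamma$, so the claim holds. Otherwise, apply the reference rule to every gap of every core $k$.

Say that $k$ is *dropped* at the first moment of a gap at which the rule gives up or $X$ enters a sticky state of another class. The core $k$ *owns* all times except those between a drop and the next visit to $k$. Once every core has been visited, no time has two owners. Indeed, of any two cores, the one visited less recently has been dropped.

Let $\rho_k$ be the rate of drops of $k$, and put $\rho=\sum_k\rho_k$. Let $o_k$ be the fraction of time that $k$ owns, and $\ell_k$ the fraction that it owns while not fresh. Every gap of $k$ that meets another core contains a drop, so $R_K\le\rho$.

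**Charges of one core.** Let $F_k=\pi_k\sigma_km_k$ be the fraction of time in which $k$ is fresh. By Lemma 2(a), the gaps of $k$ are charged at rate $g_kF_k$.

The charges accrued during owned time have rate $\theta\ell_k$. At a drop, either the fee $1$ is paid or, by Lemmas 2(b) and 4, the expected charge still to come is at least $1-2\theta$. Hence

$$(1-2\theta)\rho_k+\theta\ell_k\le g_kF_k.$$

Between a drop and the next visit, $k$ is fresh at most until the next mark. So $F_k\le o_k+\rho_k$. Using $g_k\le\gamma=\theta/2$, we obtain

$$\big(1-\tfrac52\theta\big)\rho_k+\gamma\ell_k\le g_ko_k .\tag{5}$$

**Summing over cores.** By stationarity, $p_K$ is the fraction of time in which no core is fresh. At such a time either there is no owner or the owner is not fresh. Thus $p_K\le1-\sum_ko_k+\sum_k\ell_k$.

Put $\psi(t)=g_k$ if $k$ owns $t$, and $\psi(t)=\gamma$ if $t$ has no owner. Summing (5) gives

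$$\big(1-\tfrac52\theta\big)\rho+\gamma p_K\le\sum_kg_ko_k+\gamma\Big(1-\sum_ko_k\Big)=\bar\psi .\tag{6}$$

**Comparing $\psi$ with $\chi$.** Call $t$ *exceptional for $k$* if some state in the class of $k$ is fresh but $k$ does not own $t$. Suppose that $t$ is exceptional for no core. If $\chi(t)<\gamma$, then $\chi(t)=g_j$ for a fresh sticky state $j$. The core of $j$ owns $t$, so $\psi(t)\le g_j$. If $\chi(t)=\gamma$, then $\psi(t)\le\chi(t)$ as well. At exceptional times, $\psi-\chi\le\gamma$.

We claim that the mean time exceptional for $k$ between a drop and the next visit to $k$ is at most 5. At the drop, $X$ is outside the class of $k$. Until it re-enters the class, the class can stay fresh only up to the next mark. This contributes at most 1.

On entry at a state $j\ne k$ of the class, start a *trial*, which runs the optimum rule for $v(j,k)$. If the trial gives up, it does so outside the class, and the next trial starts at the next entry. In between, the class is again fresh at most up to the next mark. A trial of duration $\zeta$ and the wait after it therefore contribute at most

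$$\mathbb E_j[\zeta]+\mathbb P_j(\zeta<T_k)\le v(j,k)/\theta\le3.$$

A trial gives up with probability at most $3\theta\le1/4$, so there are at most $4/3$ trials on average. The total is at most $1+4=5$, as claimed.

It follows that $\bar\psi\le\bar\chi+5\gamma\rho$. Together with (6) and $R_K\le\rho$, this proves the lemma. ∎

### B. Proof of Lemma 6

(a) The delivered values form a subsequence of the visited landmarks, and consecutive delivered values differ. So $D\le R_S$. An attempt in state $i$ succeeds with probability $\mu/(\mu+\sigma_i)\ge1/\kappa$, which gives $R\le\kappa R_S$.

After an initial transient, the estimate is always a landmark. Split each out-of-sync period into the time $U$ spent outside $S$ and the time $V$ spent inside $S$. Its area is at most $U^2+V^2$.

Let $U_n\ge0$ be the time between the $n$th and $(n+1)$th sojourns at landmarks. Then $\sum_nU_n^2$ has rate $2A_S$, and each $U$ is a sum of consecutive $U_n$.

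Give every landmark sojourn an independent $\mathrm{Exp}(\mu)$ clock, used as the service time if a packet is sent. For $U_n$ and $U_m$ to lie in the same period, each of the $|n-m|$ sojourns between them must end before its clock. Given the jump chain, these events are independent of each other and of the $U_n$. Each has probability at most $1-1/\kappa$. Using $2U_nU_m\le U_n^2+U_m^2$, the rate of $\sum U^2$ is at most

$$2A_S\Big(1+2\sum_{l\ge1}(1-1/\kappa)^l\Big)=2(2\kappa-1)A_S\le4\kappa A_S .$$

The time counted by $V$ is the busy time of the channel, whose fraction is $D/\mu$. A delivery ends the period, so at any busy instant the remaining part of $V$ has conditional mean at most $1/\mu$. Hence $\sum V^2/2$ has rate at most $R_S/\mu^2$. Adding the two bounds proves (a).

(b) Let $f$ be the upper limit of the fraction of time spent out-of-sync. Then $D^\phi\le\mu f$. Synchronization occurs with intensity at most $\mu+\sigma_{\max}=\kappa\mu$. At an out-of-sync instant, the remaining time therefore has conditional mean at least $1/(\kappa\mu)$. Thus $\mathrm{MAoII}^\phi\ge f/(\kappa\mu)$, and (b) follows. ∎

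### C. Proof of Theorem 2(a)

Choose the unit of time so that $\lambda=1$. The Rayleigh policy then transmits with intensity $\mathrm{AoII}(t)$. The rate of transmissions made under any predictable condition equals the rate of AoII area accrued under it. In particular, $\mathrm{MAoII}=R$ and $J=2R$. We show that every nonempty $S$ satisfies

$$J\le4R_S+(128N+9)A_S .\tag{7}$$

Since $N\ge2$, Theorem 1(b) then gives $J\le133N\cdot24J^*\le3200NJ^*$.

**Bad states.** For $k\in S$, a *trip* runs from a departure from $k$ to the next visit to $S$. Let $T\ge0$ be its length. A *$k$-round* is a sojourn at $k$ and the following trip. Put $l_k=1/\sigma_k+\mathbb E[T]$ and $\alpha_k=\mathbb E[T^2]/2$. The $k$-rounds occupy a fraction $\pi_k\sigma_kl_k$ of time, and $\sum_k\pi_k\sigma_k\alpha_k=A_S$.

Consider the states $i\notin S$ that a trip from $k$ visits with probability $\beta_{ki}>0$. Let $u_{ki}$ be the mean time that the trip spends at $i$. The squares of the occupation times sum to at most $T^2$, so Cauchy–Schwarz gives $\sum_iu_{ki}^2/\beta_{ki}\le2\alpha_k$.

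Call $i$ *bad for $k$* if $\beta_{ki}<l_k^2/(32N\alpha_k)$. By Cauchy–Schwarz again,

$$\sum_{i\text{ bad}}u_{ki}\le\Big(2\alpha_k\sum_{i\text{ bad}}\beta_{ki}\Big)^{1/2}\le\frac{l_k}4 .\tag{8}$$

A transmission in a $k$-round is *bad* if its value is bad for $k$.

**Rate of bad transmissions.** Let $B$ be the AoII just before a trip. Given $k$, it is independent of the trip. During the trip, the AoII is at most $B$ plus the elapsed time. By (8), the rate $R_{\rm bad}$ of bad transmissions is at most $A_S$ plus one quarter of the rate of $\sum Bl_k$, summed over trips.

The rate of $\sum Bl_k$ equals that of $\sum(B/\sigma_k+BT)$. Departures from $k$ have intensity $\sigma_k$, so the terms $B/\sigma_k$ have the same rate as the area accrued while $X\in S$.

If no synchronization occurs in a trip, then $BT$ is at most the area accrued in that trip. Otherwise $BT\le B^2/2+T^2/2$. For $B>0$, the term $B^2/2$ is at most the area of the out-of-sync period in progress at the departure. That period ends in this trip, so no period is used twice.

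The rate of $\sum Bl_k$ is therefore at most $2R+A_S$, and

$$R_{\rm bad}\le\tfrac12R+\tfrac54A_S .$$

**All transmissions.** Transmissions whose predecessor was bad have rate $R_{\rm bad}$. Those for which the last visited landmark has changed since the predecessor have rate at most $R_S$.

Every other transmission ends a *stretch*. A stretch begins at a transmission that is not bad, and it ends at the next transmission or the next change of last visited landmark. The rate of these remaining transmissions equals the rate of area accrued in stretches.

Consider a stretch with landmark $k$ and estimate $j$. It begins in-sync, so its area is at most the integral, over the stretch, of the time remaining until $X$ hits $\{j\}\cup(S\setminus k)$. From state $x$, this time has mean $\mathbb E_x[T_S]$ if $j=k$. If $j\neq k$, Wald's identity for successive $k$-rounds bounds the mean by

$$\mathbb E_x[T_S]+\frac{l_k}{\beta_{kj}}\le\mathbb E_x[T_S]+\frac{32N\alpha_k}{l_k}.$$

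Averaging over time, stretches accrue area at rate at most $(1+32N)A_S$. Altogether,

$$R\le R_S+\tfrac12R+\big(32N+\tfrac94\big)A_S,$$

which gives (7).

**Deterministic thresholds.** For a cycle-$j$ with threshold $\tau$, let $a_j(\tau)$, $c_j(\tau)$ and $d_j(\tau)$ be the mean area, number of transmissions and duration. Let $p_{ji}(\tau)$ be the probability that the next cycle is a cycle-$i$. For $0<\tau<\infty$, every $p_{ji}(\tau)$ is positive.

The Rayleigh policy thus has relative values $V_j$ such that, for each $j$, the quantity

$$a_j(\tau)+\lambda c_j(\tau)-Jd_j(\tau)+\sum_ip_{ji}(\tau)V_i-V_j$$

has mean zero over the random threshold. Choose $\tau_j\in(0,\infty)$ at which it is nonpositive. Average these $N$ inequalities with the stationary law of the cycle types under the thresholds $\tau_j$. The $V$ terms cancel, so this EAT policy has cost at most $J$. ∎

### D. Proof of Theorem 2(b)

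Put $M=\lambda=n^2$. Let $X=(Y,Y')$ have independent components, where $Y'\in\{0,1\}$ flips at rate $1/M$. The chain $Y$ has a *hub* and $n$ pairs of *leaves*. Each leaf moves to its partner at rate $M$ and to the hub at rate $1$. The hub moves to each leaf at rate $M/n$. The source is reversible, it has $4n+2$ states, and every transition rate is at most $M$.

The set $S$ of the two hub states has $A_S\le1$ and $R_S\le1/M$. Since $\kappa\le2$, Lemma 6(a) gives $J^*\le11$. We show that every EAT policy has $J\ge n/9$.

**Hubs are rarely delivered.** For a gap of any state $j$, of length $T$, put $s(t)=\mathbb P(T>t)$ and $y(t)=\mathbb P(T>t,\ X(t)\in S)$. The forward equations give $s'\ge-Ms$ and $y'\le s-2My$. Therefore

$$(y-s/M)'\le-2M\,(y-s/M).$$

The first jump from any state enters $S$ with probability at most $1/M$. So $y(0)\le s(0)/M$, and hence $y\le s/M$ at all times.

In a cycle-$j$, EAT delivers the state at time $\tau_j+E$ of the gap, if the gap lasts that long. Deliveries of hub states therefore have rate at most $R/M$. The same bound holds for deliveries that replace a hub estimate.

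**Time with a hub estimate.** Suppose that $\hat X(t)$ is a hub state. Consider the event that $Y'$ differs from the second coordinate of $\hat X(t)$ throughout $[t+M,t+2M]$. Given the past, its probability is at least $(1-e^{-2})/(2e)>1/7$.

On this event, either a hub estimate is replaced in $(t,t+2M]$ or $\mathrm{AoII}(t+2M)\ge M$. By Markov's inequality and averaging over $t$, the fraction of time with a hub estimate is at most

$$7\Big(2M\cdot\frac RM+\frac{\mathrm{MAoII}}M\Big)\le\frac{14J}{n^2}\le\frac Jn .$$

**Time with a leaf estimate.** Suppose that $\hat X(t)$ is a leaf state. The visits of $Y$ to pairs have $\mathrm{Exp}(1)$ durations, and each new visit selects a uniform pair independently of the timing.

A visit in progress at $t$ lasts until $t+n/4$ with probability $e^{-n/4}$. On average, at most $1+n/4$ later visits meet the window $[t+n/4,t+n/2]$. The pair containing the estimate is thus visited in this window with conditional probability at most $e^{-n/4}+1/n+1/4<1/2$.

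If it is not visited, then either a delivery occurs in $(t,t+n/2]$ or $\mathrm{AoII}(t+n/2)\ge n/4$. The fraction of time with a leaf estimate is therefore at most

$$2\Big(\frac{nR}2+\frac{4\,\mathrm{MAoII}}n\Big)\le\frac{8J}n .$$

The two fractions sum to one, so $J\ge n/9\ge nJ^*/99$. ∎

## References

[1] I. Cosandal, N. Akar, and S. Ulukus. Multi-threshold AoII-optimum sampling policies for CTMC information sources. arXiv:2407.08592, 2024.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides. The age of incorrect information: A new performance metric for status updates. *IEEE/ACM Trans. Netw.*, 28(5):2215–2228, 2020.

[3] I. Cosandal, N. Akar, and S. Ulukus. AoII-optimum sampling of CTMC information sources under sampling rate constraints. arXiv:2401.18063, 2024.

[4] I. Cosandal, S. Ulukus, and N. Akar. Minimizing functions of age of incorrect information for remote estimation. arXiv:2504.10451, 2025.

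[5] I. Cosandal, S. Ulukus, and N. Akar. Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies. arXiv:2606.32010, 2026.

[6] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis. Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ. arXiv:2603.28369, 2026.

[7] M. Salimnejad, M. Kountouris, and N. Pappas. State-aware real-time tracking and remote reconstruction of a Markov source. arXiv:2309.11950, 2023.

[8] J. Luo and N. Pappas. Exploiting data significance in remote estimation of discrete-state Markov sources. arXiv:2406.18270, 2024.

[9] C. Schütte, F. Noé, J. Lu, M. Sarich, and E. Vanden-Eijnden. Markov state models based on milestoning. *J. Chem. Phys.*, 134, 2011.

[10] E. Guarnera and E. Vanden-Eijnden. Optimized Markov state models for metastable systems. arXiv:1605.01150, 2016.

[11] L. Avena and A. Gaudillière. Random spanning forests, Markov matrix spectra and well distributed points. arXiv:1310.1723, 2013.

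[12] L. Avena, F. Castell, A. Gaudillière, and C. Mélot. Random forests and networks analysis. arXiv:1711.01635, 2017.

[13] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32(3), 2003.

[14] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM J. Res. Dev.*, 38(6), 1994.

[15] A. R. Karlin, S. J. Phillips, and P. Raghavan. Markov paging. *SIAM J. Comput.*, 30(3), 2000.

[16] A. N. Shiryaev. *Optimal Stopping Rules*. Springer, 1978.
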